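\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,stmaryrd,enumitem}
\usepackage[authoryear,round]{natbib}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ass}[Thm]{Assumption}
\theoremstyle{remark}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\sd}{\,{}^{\ast}\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FL}{\mathcal{F}^{\Lambda}}
\newcommand{\SL}{\mathcal{S}^{\Lambda}}
\newcommand{\B}{\mathcal{B}}
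\newcommand{\ls}[1]{{}^{\ast}\!#1}
\newcommand{\pp}[1]{{}^{\mathcal{P}}\!#1}
\newcommand{\lp}[1]{{}^{\Lambda}#1}
\newcommand{\ro}[2]{\llbracket #1,#2\llbracket}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Irreversible investment with non-convex inventory risk:\\ a set-valued signal for Meyer-$\sigma$-fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth and strictly convex inventory risk, Bank and Besslich solved the irreversible investment problem over a Meyer-$\sigma$-field by the running supremum of a scalar signal. We drop convexity and differentiability and allow several goods. The risk is assumed to be lower semicontinuous, submodular (no restriction for one good) and locally one-sided Lipschitz, with suitable integrable bounds. Rewards are of class (D) and upper semicontinuous from the left only. If the value is finite, we construct a random set, the same for all initial inventories, such that the least increasing path in this set is the limit of a maximizing sequence. This path is optimal whenever the largest risk below it is integrable. A perturbation of the set gives a necessary and sufficient condition for the existence of an optimal control. The semicontinuity condition on the rewards cannot be weakened.
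\end{abstract}

\section{Introduction}

An investor who can enlarge her position but never reduce it has to weigh the reward for a purchase against the risk of holding it forever. When this risk is convex, each unit of inventory can be timed on its own, and the resulting times come in the right order. Economies of scale or stepwise storage costs destroy this structure. It may then pay to buy an unprofitable unit because it gives access to profitable ones, and first order conditions no longer identify the optimum.

\citet{BB20} treat the convex case when information is described by a Meyer-$\sigma$-field $\Lambda$, which specifies how much of an exogenous jump the controller sees in time to act. Their problem is to
\begin{equation}\label{eq:problem}
\text{maximize}\qquad V(C):=\E\left[\int_{[0,\infty)}X_t\sd C_t-\int_{[0,\infty)}\rho_t(C_t)\,\md R_t\right]
\end{equation}
over increasing $\Lambda$-measurable controls $C$ starting from $c_0$. Here $X$ is the perceived reward, $\rho$ is the risk, and the risk clock $R$ may jump. Their main result, Theorem~3.9, states that $c_0\vee\sup_{s\le t}L_s$ is optimal if it satisfies an integrability condition, where $L$ solves a stochastic representation problem. It concerns one good and a strictly convex, continuously differentiable risk whose derivative has range $\R$. The reward must be upper semicontinuous in expectation from the left and, relative to $\md R$, from the right, and it must vanish once the clock has stopped.

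We extend this theorem to risks which need not be convex, differentiable or even continuous, and to $d$ goods. We assume that $\rho$ is lower semicontinuous, submodular and locally one-sided Lipschitz, with integrable bounds (Assumption~\ref{ass:risk}). Of the conditions on $X$ we keep only class (D) and semicontinuity from the left. A scalar signal is then inadequate (Example~\ref{ex:two}). Provided the value is finite, its place is taken by a random set $K_t$ that does not depend on $c_0$, and the running supremum becomes
\[
C^K:=\text{the least increasing path above $c_0$ which lies in $K_t$ for every $t$.}
\]
Theorem~\ref{thm:main} shows that $C^K$ is $\Lambda$-measurable, that it is the limit of a maximizing sequence, and that it is optimal if the largest risk below it is integrable. It also characterizes when an optimal control exists. No randomization, Markov property or fuel constraint is involved. For one good and convex risk, $K_t=[L_t,\infty]$. We thus recover the optimality statement of Bank and Besslich for their maximal signal, under fewer hypotheses.

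For convex problems, the signal approach goes back to \citet{BR01} and \citet{BK04}; see also \citet{RS11} and \citet{BB21}. The decomposition of a control into the passage times of its levels is classical (e.g.\ \citealp{BaK97,GT08}). Without convexity, explicit solutions are known in particular diffusion models (e.g.\ \citealp{Dix95,DFM15,DFM19}), and general existence results have been obtained in weak formulations (e.g.\ \citealp{HS95,DFFN23}). Our comparison arguments use the lattice method of \citet{Top78}, which also underlies \citet{DFFN23}; \citet{Bach18} uses submodularity in a deterministic, finite-dimensional relative of~\eqref{eq:problem}. The main new step is Lemma~\ref{lem:barrier}, which shows that nothing is gained by going beyond $C^K$. We do not know of an earlier construction of this kind for general non-Markovian data.

Section~\ref{sec:frame} collects the tools on Meyer-$\sigma$-fields. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:ex} computes the signal for convex risk and in a compound Poisson model with non-convex risk, and shows that the condition on the reward is sharp. Appendix~\ref{app} proves the auxiliary results on l\`adl\`ag integrators.

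\section{A control framework with Meyer-$\sigma$-fields}\label{sec:frame}

Let $(\Omega,\mathbb F,(\F_t)_{t\ge0},\PP)$ satisfy the usual conditions, with $\mathbb F=\bigvee_t\F_t$. Let $\Lambda$ be a $\sigma$-field generated by c\`adl\`ag processes and lying between the predictable $\sigma$-field $\mathcal P$ and the optional one. This is a $\PP$-complete Meyer-$\sigma$-field in the sense of \citet{Len80}. We write $\SL$ for the set of random times $S$ with $\ro{S}{\infty}\in\Lambda$, and $\FL_S$ for the $\sigma$-field generated by the values at $S$ of $\Lambda$-measurable processes. For $H\in\FL_S$, the time $S_H$, equal to $S$ on $H$ and to $\infty$ elsewhere, is again in $\SL$.

The projection $\lp Z$ is determined by $\lp Z_S=\E[Z_S\mid\FL_S]$ on $\{S<\infty\}$, $S\in\SL$, and $\pp Z$ is the predictable projection. A process $Z$ is of class $(D^\Lambda)$ if $(Z_S)_{S\in\SL}$ is uniformly integrable. We put
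\[
\ls Z_t:=\limsup_{s\uparrow t,\,s<t}Z_s,\qquad Z^\ast_t:=\limsup_{s\downarrow t,\,s>t}Z_s .
\]
Monotonicity is meant in the weak sense, and relations between processes hold up to evanescent sets.

The following results are due to \citet{Len80} and \citet{EK81}. We take them from the survey \citet{BB19}, Theorems~2.8 and~2.29 and Propositions~2.26, 2.28, 2.31 and~2.33.

\begin{Thm}\label{thm:tools}
\begin{enumerate}
\item (Section.) For $O\in\Lambda$ and $\varepsilon>0$ there is $S\in\SL$ with graph in $O$ such that $\PP(S<\infty)>\PP(\pi(O))-\varepsilon$, where $\pi$ is the projection onto $\Omega$.
\item (Aggregation.) Let $N(S)\in L^1(\FL_S)$, $S\in\SL$, satisfy $N(S)=N(T)$ on $\{S=T\}$, and $N(S)\ge\E[N(T)\mid\FL_S]$ for $S\le T$. Then there is a $\Lambda$-measurable process $N$ with $N_S=N(S)$ for all $S\in\SL$.
\item (Snell envelope.) Let $(Z_t)_{t\in[0,\infty]}$ be nonnegative, $\Lambda$-measurable and of class $(D^\Lambda)$. There is a l\`adl\`ag $\Lambda$-measurable process $\bar Z$ with $\bar Z_S=\esssup_{S\le T\in\SL}\E[Z_T\mid\FL_S]$, and
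\[
\bar Z=\lp\Theta-A-B_-
\]
for an integrable random variable $\Theta$ and integrable, increasing, right-continuous processes $A$, $B$. Here $A$ is predictable, $A_0=0$ and $\Delta A=\bar Z_--\pp{\bar Z}$. The process $B$ is $\Lambda$-measurable, $B_{0-}=0$, $B_\infty=B_{\infty-}$, and $\md B$ is carried by $\{Z=\bar Z\}$. Finally, $A_S=A_T$ for $S\in\SL$, $\lambda\in(0,1)$ and $T=\inf\{t\ge S: Z_t\ge\lambda\bar Z_t\}$.
\end{enumerate}
\end{Thm}

Applying (iii) to $|Z|$, we find for each $\Lambda$-measurable $Z$ of class $(D^\Lambda)$ a random variable $\Theta\ge0$ with
\begin{equation}\label{eq:dom}
|Z|\le\lp\Theta,\qquad \E[\Theta]=\sup_{S\in\SL}\E|Z_S| .
\end{equation}

\begin{Def}\label{def:reg}
A \emph{regular reward} is a $\Lambda$-measurable process $Z$ of class $(D^\Lambda)$ with $Z_\infty=0$ such that $\ls Z\le\pp Z$ on $(0,\infty)$ and $\ls Z_\infty\le0$.
\end{Def}

These inequalities are the pathwise form of left-upper-semicontinuity in expectation at predictable times. They follow from it by \citet{BB19}, Lemma~3.4~(ii).

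A \emph{half-line} is a set $I\in\Lambda$ whose sections have the form $[T,\infty)$, $(T,\infty)$ or $\emptyset$. In these three cases we set $Z_I:=Z_T$, $Z_I:=Z^\ast_T$ and $Z_I:=0$. Half-lines correspond to the divided stopping times of \citet{EK81} without a left part. For an increasing $\Lambda$-measurable process $A$ with values in $[a,\infty]$ and $A_{0-}:=a\in\R$, let
\begin{equation}\label{eq:levels}
\int Z\sd A:=\int_a^\infty Z_{\{A\ge\ell\}}\,\md\ell .
\end{equation}
The set $\{A\ge\ell\}$ equals $(t,\infty)$ exactly if $\ell\in(A_t,A_{t+}]$. So right jumps of $A$ earn $Z^\ast$ and all other increments earn $Z$. For real-valued $A$, \eqref{eq:levels} is therefore the integral of \citet{BB20}, Definition~3.5.

A signed random measure $\mu$ on $[0,\infty)$ is \emph{integrable} if its total variation has finite mean. It need not be adapted. Its potential is $U^\mu:=\lp{(\mu([\cdot,\infty)))}$. The next four lemmas are proved in Appendix~\ref{app}.

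\begin{Lem}\label{lem:pot}
If $Z$ is $\Lambda$-measurable and of class $(D^\Lambda)$, the variables $Z_I$, with $I$ a half-line, are uniformly integrable. For integrable $\Theta$ and $\mu$, the processes $\lp\Theta$ and $U^\mu$ are l\`adl\`ag, and
\[
\E[(\lp\Theta)_I]=\E[\Theta\one_{\{I\neq\emptyset\}}],\qquad \E[U^\mu_I]=\E[\mu(I)].
\]
If $Z$ is a regular reward, so is $Z+U^\mu$.
\end{Lem}

\begin{Lem}[Postponement]\label{lem:post}
Let $Z$ be a regular reward with Snell envelope $\bar Z$ and contact set $\Gamma:=\{Z=\bar Z\}$. Then $\bar Z=U^\alpha$ for an integrable measure $\alpha\ge0$ carried by $\Gamma$. Let $A\ge A_{0-}=0$ be bounded, increasing and $\Lambda$-measurable. Then $\check A_t:=\sup_{s\le t}A_s\one_\Gamma(s)$ has the same properties, $\check A\le A$ with equality on $\Gamma$, and
\begin{equation}\label{eq:post}
\E\int Z\sd A\le\E\int A\,\md\alpha=\E\int Z\sd\check A .
\end{equation}
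\end{Lem}

\begin{Lem}\label{lem:layer}
Let $Z$ be a regular reward. Let $A^k\le A$ be increasing $\Lambda$-measurable processes with values in $[a,\infty]$ such that $A^k\to A$ pointwise. Then $\limsup_k\E[Z_{\{A^k\ge\ell\}}]\le\E[Z_{\{A\ge\ell\}}]$ for almost every $\ell>a$.
\end{Lem}

We order $\LL:=(-\infty,\infty]^d$ coordinatewise, identify scalars with constant vectors, and write $e_i$ for the unit vectors.

\begin{Lem}\label{lem:great}
A nonempty family of increasing $\Lambda$-measurable $\LL$-valued processes that is closed under countable suprema has a greatest element, up to evanescent sets.
\end{Lem}

\section{Irreversible investment with non-convex inventory risk}\label{sec:main}

Let $\md R$ be a random Borel measure on $[0,\infty)$ that is finite on compact sets. We call a process \emph{$R$-integrable} if it belongs to $L^1(\PP\otimes\md R)$.

\begin{Ass}\label{ass:risk}
The risk $\rho:\Omega\times[0,\infty)\times\R^d\to\R$ is jointly measurable and has the following properties.
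\begin{enumerate}
\item Each $\rho_t(\omega,\cdot)$ is lower semicontinuous and submodular, i.e.\ $\rho(a\vee b)+\rho(a\wedge b)\le\rho(a)+\rho(b)$.
\item For each $n\in\N$ there is an $R$-integrable $\kappa^n\ge0$ such that $c\mapsto\rho_t(c)+\kappa^n_t\sum_ic^i$ is increasing on $[-n,n]^d$.
\item Each $\rho(c)$ is $R$-integrable, and $\rho\ge-m$ for an $R$-integrable process $m$.
\end{enumerate}
\end{Ass}

\begin{Ass}\label{ass:reward}
Each coordinate of $X=(X^1,\dots,X^d)$ is a regular reward.
\end{Ass}

\begin{Rem}
Submodularity means that the goods are complements. It is automatic for $d=1$. Condition~(ii) covers locally Lipschitz risks with $R$-integrable constants, and it allows upward steps. Together with (iii) it bounds $|\rho|$ on each cube by an $R$-integrable process. For $d=1$ and convex $\rho$, it follows from (iii) with $\kappa^n=(\rho(-n-1)-\rho(-n))^+$. Hence both assumptions hold in the setting of \citet{BB20}.
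\end{Rem}

Fix $c_0\in\R^d$. A \emph{control} is an increasing $\Lambda$-measurable $\LL$-valued process $C\ge C_{0-}:=c_0$. It has \emph{limited risk} if it is finite $\PP\otimes\md R$-a.e.\ and
\begin{equation}\label{eq:limited}
\E\int\sup_{c_0\le c\le C_t}\rho_t(c)\,\md R_t<\infty .
\end{equation}
For $d=1$ and convex $\rho$ the supremum equals $\rho_t(c_0)\vee\rho_t(C_t)$, so \eqref{eq:limited} is the usual condition of finite expected risk. Infinite values are possible only after the clock has stopped, and they occur there already in the convex case.

A control is \emph{admissible} if it has limited risk and $\E\int(X^i\wedge0)\sd C^i>-\infty$ for all $i$. Its value $V(C)$ is given by \eqref{eq:problem}, with the rewards summed over $i$. Let $v(c_0)$ be the supremum of $V$ over admissible controls. Monotone convergence for the rewards and dominated convergence for the risk give
\begin{equation}\label{eq:trunc}
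V(C)=\lim_{n\to\infty}V(C\wedge n)\quad\text{for admissible }C.
\end{equation}
Thus $v(c_0)$ is also the supremum over bounded controls.

To define the signal we restart the problem at stopping times. Let $\B$ be the set of bounded, increasing, $\Lambda$-measurable $\R^d$-valued processes. For $S\in\SL$ and bounded $\FL_S$-measurable $\xi$, let $\B(S,\xi)$ consist of the $C\in\B$ with $C_S\ge\xi$ on $\{S<\infty\}$. We specify and compare such processes only on $\ro S\infty$, since they can be extended backwards by a small constant. For $C\in\B(S,\xi)$ put
\begin{equation}\label{eq:G}
G_S(C):=X_S\cdot\xi+\sum_{i=1}^d\int_{\xi^i}^\infty X^i_{\{C^i\ge\ell\}\cap\ro S\infty}\,\md\ell-\int_{[S,\infty)}\rho_t(C_t)\,\md R_t .
\end{equation}
This integrable variable does not depend on the choice of $\xi\le C_S$, and it vanishes on $\{S=\infty\}$. For a bounded control, $V(C)=\E[G_0(C)-X_0\cdot c_0]$. We shall repeatedly use two pathwise facts. For $C,F\in\B$ and $S\le T$ in $\SL$,
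\begin{gather}
G_S(C\vee F)+G_S(C\wedge F)\ge G_S(C)+G_S(F),\label{eq:super}\\
G_S(C)-G_S(F)=G_T(C)-G_T(F)\quad\text{if }C=F\text{ on }\ro ST.\label{eq:concat}
\end{gather}
Both can be checked level by level. In \eqref{eq:super} the reward terms on the two sides agree because the sections of two half-lines are nested. In \eqref{eq:concat}, two half-lines in $[S,\infty)$ that agree on $[S,T)$ are either equal or both contained in $[T,\infty)$.

\begin{Pro}\label{pro:usc}
Let Assumptions~\ref{ass:risk} and~\ref{ass:reward} hold.
\begin{enumerate}
\item Let $D$ be a control with limited risk, and suppose that $D$ is bounded or $v(c_0)<\infty$. Then the positive parts of its rewards are integrable, so that $V(D)\in[-\infty,\infty)$ is defined. If bounded controls $C^k\le D$ converge pointwise to $D$, then $\limsup_kV(C^k)\le V(D)$.
\item Let $a\in\R^d$ and $B,C^k\in\B(S,a)$, with $C^k\wedge B\to B$ pointwise. Then $\liminf_k\E[G_S(C^k\vee B)-G_S(C^k)]\ge0$.
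\end{enumerate}
\end{Pro}

\begin{proof}
(i) Let $\alpha^i$ be the measure of Lemma~\ref{lem:post} for $X^i$. For large $n$, postponing each coordinate of $D\wedge n-c_0$ gives a bounded control $C\le D$ with
\[
\sum_i\E\int(D^i\wedge n-c_0^i)\,\md\alpha^i=V(C)+\E\int\rho(C)\,\md R .
\]
If $v(c_0)<\infty$, the right side is bounded above in $n$ by \eqref{eq:limited}. So $\ell\mapsto\E[\alpha^i(\{D^i\ge\ell\})]$ is integrable on $(c_0^i,\infty)$. For bounded $D$ this is obvious. Since $(X^i)^+\le U^{\alpha^i}$, this function dominates $\E[(X^i_{\{C^i\ge\ell\}})^+]$ for every control $C\le D$. Lemma~\ref{lem:layer} and Fatou's lemma in $\ell$ now give upper semicontinuity of the rewards. Lower semicontinuity of the risk follows from Fatou's lemma and Assumption~\ref{ass:risk}~(i),~(iii).

(ii) By \eqref{eq:super} the difference is at least $G_S(B)-G_S(C^k\wedge B)$. Extend both processes by $a$ before $S$, and use \eqref{eq:concat} and part~(i) with $c_0=a$.
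\end{proof}

\begin{Lem}\label{lem:field}
Let Assumptions~\ref{ass:risk} and~\ref{ass:reward} hold and let $v$ be finite at one point. Then $v$ is finite everywhere, and there is a real-valued, $\Lambda\otimes\mathrm{Borel}(\R^d)$-measurable field $w$ with the following properties. Each $w_t(\omega,\cdot)$ is decreasing, supermodular and continuous along increasing sequences. With $w_\infty:=0$, we have for all $S\in\SL$ and all bounded $\FL_S$-measurable $\xi$
\begin{equation}\label{eq:w}
w_S(\xi)=\esssup_{C\in\B(S,\xi)}\E[G_S(C)\mid\FL_S],\qquad \E[w_S(\xi)]=\sup_{C\in\B(S,\xi)}\E[G_S(C)]<\infty .
\end{equation}
\end{Lem}

\begin{proof}
Suppose $v(c_0)<\infty$ and let $q\in\R^d$. For $C\in\B(0,q)$ we have $G_0(C)\le G_0(C\vee c_0)+G_0(C\wedge c_0)-G_0(c_0)$. The middle term has bounded expectation because $q\wedge c_0\le C\wedge c_0\le c_0$. Hence $v(q)<\infty$.

Write $W(S,\xi)$ for the essential supremum in \eqref{eq:w}. Elements of $\B(S,\xi)$ can be pasted along events in $\FL_S$. So the supremum is directed upwards and commutes with expectations, and $W(S,\xi)\ge W(S,\xi')$ on $\{\xi\le\xi'\}$.

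For $q\in\Q^d$ let $N(S):=W(S,q)-\E[G_S(q)\mid\FL_S]\ge0$. Clearly $N(S)=N(T)$ on $\{S=T\}$. If $S\le T$ and $C\in\B(T,q)$ is extended by $q$ before $T$, then $G_S(C)-G_S(q)=G_T(C)-G_T(q)$ by \eqref{eq:concat}. Thus $N(S)\ge\E[N(T)\mid\FL_S]$, and all $N(S)$ are integrable because $v(q)<\infty$. Moreover, $\E[G_S(q)\mid\FL_S]=X_S\cdot q-U_S^{\rho(q)\md R}$. Theorem~\ref{thm:tools}~(ii) therefore gives a $\Lambda$-measurable $W^q$ with $W^q_S=W(S,q)$ for all $S$. Define
\[
w_t(c):=\inf\{W^q_t: q\in\Q^d,\ q^i<c^i\text{ for all }i\}.
\]
This field is measurable, decreasing and continuous along increasing sequences, and $w_S(\xi)\ge W(S,\xi)$.

For the converse, take $\FL_S$-measurable $\xi^k$ with finitely many rational values that converge uniformly to $\xi$, strictly from below in each coordinate. Then $w_S(\xi)\le W(S,\xi^k)$. Choose $C^k\in\B(S,\xi^k)$ with $\E[G_S(C^k)]\ge\E[W(S,\xi^k)]-1/k$. Proposition~\ref{pro:usc}~(ii) with $B=\xi$ gives $\E[W(S,\xi)]\ge\E[w_S(\xi)]$. This proves \eqref{eq:w}.

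By \eqref{eq:w}, \eqref{eq:super} and the section theorem, $w$ is finite and supermodular on $\Q^d$ outside an evanescent set, on which we reset it to $0$. Both properties extend to $\R^d$ by monotonicity and approximation from below.
\end{proof}

We regard a move from $a$ to $b\ge a$ at time $t$ as costless if $w_t(a)=w_t(b)$. The signal consists of the positions that no costless move can overtake:
\begin{equation}\label{eq:K}
K_t:=\big\{x\in\LL:\ b\le x\text{ whenever }a\le b\text{ in }\R^d,\ w_t(a)=w_t(b)\text{ and }a\le x\big\}.
\end{equation}
It does not depend on $c_0$. It can be tested by countably many conditions:
\begin{equation}\label{eq:Ktest}
x\notin K_t\iff w_t(x\wedge n)=w_t(x\wedge n+e_i/k)\ \text{ for some $i$ and $n,k\in\N$ with }x^i\le n .
\end{equation}
The implication ``$\Leftarrow$'' is clear. For the other one, let $a,b$ violate \eqref{eq:K} with $b^i>x^i$, take $n\ge b$ and put $y:=x\wedge n\ge a$. Supermodularity gives $w_t(y\vee b)\ge w_t(y)+w_t(b)-w_t(y\wedge b)\ge w_t(y)$, and $y\vee b\ge y+e_i/k$ for large $k$. The same argument shows that a finite $x$ lies in $K_t$ if and only if every increase of $x$ strictly lowers $w_t$.

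The set $K_t$ contains $(\infty,\dots,\infty)$ and is closed under infima of families that are bounded below. Hence, for each $\omega$,
\begin{equation}\label{eq:CK}
C^K_t:=\inf\{\gamma_t:\ \gamma:[0,\infty)\to\LL\text{ increasing},\ \gamma\ge c_0,\ \gamma_s\in K_s\text{ for all }s\}
\end{equation}
is the least increasing path above $c_0$ that stays in $K$.

In case of ties, $C^K$ may invest more than necessary. To break ties, fix a strictly positive $R$-integrable process $\theta$. For $k\in\N$ let $K^k$ be the signal for the risk $\rho_t(c)+k^{-1}\theta_t\sum_i\arctan c^i$. This risk again satisfies Assumption~\ref{ass:risk} and has finite value. Put
\begin{equation}\label{eq:Cmin}
\underline C:=\sup_{k\in\N}C^{K^k}.
\end{equation}

\begin{Thm}\label{thm:main}
Let Assumptions~\ref{ass:risk} and~\ref{ass:reward} hold and let $v$ be finite at one point. Then the following holds for every $c_0\in\R^d$.
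\begin{enumerate}
\item The process $C^K$ is $\Lambda$-measurable. There are bounded controls $C^n$ with
\[
C^K\wedge n\le C^n\le C^K\qquad\text{and}\qquad V(C^n)\to v(c_0).
\]
\item If $C^K$ has limited risk, then it is admissible and optimal.
\item The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item an optimal admissible control exists;
\item some maximizing sequence of bounded controls is dominated by a control with limited risk;
\item $\underline C$ has limited risk.
\end{enumerate}
In this case $\underline C$ is optimal and lies $\PP\otimes\md R$-a.e.\ below every optimal control.
\end{enumerate}
\end{Thm}

\begin{Rem}
With finitely many dates, dynamic programming suggests the result: at each date, make all costless moves and then wait. In continuous time, $K$ still only records the effect of a jump. A control can also cross $C^K$ through many small increments, each of which loses almost nothing according to $w$. The proof must rule out that such crossings are profitable. We add a small penalty that removes all benefit from staying in a thin strip above $C^K$. A crossing may then be replaced by a jump over the strip, and such a jump has a definite cost.
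\end{Rem}

We prove the theorem through two lemmas. Its hypotheses are in force, and we write $D:=C^K$.

\begin{Lem}\label{lem:push}
Let $B\le D$ be a control which is not indistinguishable from $D$. Then there are $T\in\SL$ with $\PP(T<\infty)>0$ and bounded $\FL_T$-measurable $\zeta\le\zeta'$ such that
\begin{equation}\label{eq:push}
\zeta\le B_T,\qquad \zeta'\not\le B_T,\qquad \zeta'\le D_T,\qquad w_T(\zeta)=w_T(\zeta')\qquad\text{on }\{T<\infty\}.
\end{equation}
Moreover, $D$ is $\Lambda$-measurable.
\end{Lem}

\begin{proof}
By minimality of $D$, the set $\{B\notin K\}$ is not evanescent. By \eqref{eq:Ktest} it is a countable union of sets in $\Lambda$, indexed by $(i,n,k)$. Apply the section theorem to one of them that is not evanescent, and put $\zeta:=B_T\wedge n$ and $\zeta':=\zeta+e_i/k$. Since $\zeta\le D_T\in K_T$, we have $\zeta'\le D_T$. This gives \eqref{eq:push}.

By Lemma~\ref{lem:great} there is a greatest control $B$ among those lying almost surely below $D$. If it were not indistinguishable from $D$, replacing it by $B\vee\zeta'$ from time $T$ on would give a larger one.
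\end{proof}

\begin{Lem}\label{lem:barrier}
Let $S\in\SL$ and let $\xi$ be bounded and $\FL_S$-measurable with $\xi\le D_S$ on $\{S<\infty\}$. Then
\[
\E[w_S(\xi)]=\sup\{\E[G_S(C)]:\ C\in\B(S,\xi),\ C\le D\}.
\]
\end{Lem}

\begin{proof}
Fix $M\in\N$ with $-M\le\xi\le M$. Put $\mathcal C:=\{C\in\B(S,\xi):C\le M\}$ and $\bar D:=D\wedge M$. Since $M$ can be taken arbitrarily large, it suffices to show that the constraint $C\le\bar D$ does not lower $\sup_{\mathcal C}\E[G_S]$. All time integrals below are over $[S,\infty)$.

\emph{Step 1: An increasing risk.} Let $\kappa:=\kappa^M$ and $\hat\rho(c):=\rho(c)+\kappa\sum_i(c^i-\xi^i)$, which is increasing on $[-M,M]^d$. Let $\Gamma^i$ and $\alpha^i$ belong to the regular reward $Z^i:=X^i+U^{\kappa\,\md R}$ as in Lemma~\ref{lem:post}, and put $\alpha:=\sum_i\alpha^i$. For $C\in\mathcal C$ and $A:=(C-\xi)\one_{\ro S\infty}$, Lemma~\ref{lem:pot} gives
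\[
\E[G_S(C)]=\E\Big[X_S\cdot\xi+\sum_i\int Z^i\sd A^i-\int\hat\rho(C)\,\md R\Big].
\]
Define
\[
J(C):=\E\Big[X_S\cdot\xi+\sum_i\int(C^i-\xi^i)\,\md\alpha^i-\int\hat\rho(C)\,\md R\Big].
\]
Let $\check C\in\mathcal C$ have coordinates $\xi^i+\check A^i$, where $A^i$ is postponed to $\Gamma^i$. By Lemma~\ref{lem:post} and the monotonicity of $\hat\rho$,
\begin{equation}\label{eq:sandwich}
\check C\le C,\qquad \check C^i=C^i\text{ on }\Gamma^i,\qquad \E[G_S(C)]\le J(C)\le\E[G_S(\check C)].
\end{equation}

\emph{Step 2: A penalty.} Let $\varepsilon>0$ and choose $\delta>0$ with $\delta\,\E[\alpha([0,\infty))]\le\varepsilon$. For $\eta>0$ put
\[
H^i:=\{D^i\ge M\}\cup\{w(\bar D)-w(\bar D+\delta e_i)>\eta\}\in\Lambda .
\]
Where $D^i<M$, we have $\bar D\le D\in K$ and $\bar D+\delta e_i\not\le D$, so $w(\bar D)>w(\bar D+\delta e_i)$. Thus each $H^i$ increases to the whole space as $\eta\downarrow0$. Fix $\eta$ with $2M\sum_i\E[\alpha^i((H^i)^c)]\le\varepsilon$. Define
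\[
p^i(x):=\begin{cases}(x-\bar D^i)^+\wedge\delta&\text{on }H^i,\\ (x-\bar D^i)^+&\text{off }H^i,\end{cases}
\qquad \Pi(C):=\sum_i\E\int p^i(C^i)\,\md\alpha^i .
\]
Then $\Pi$ is increasing and $0\le\Pi\le2\varepsilon$ on $\mathcal C$. Hence
\begin{equation}\label{eq:s}
s:=\sup_{\mathcal C}(J-\Pi)\ge\sup_{\mathcal C}\E[G_S]-2\varepsilon .
\end{equation}

\emph{Step 3: Removing small crossings.} Let $\varepsilon'>0$ and take $C\in\mathcal C$ with $(J-\Pi)(C)\ge s-\varepsilon'$. Put
\[
O:=\ro S\infty\ \cap\ \bigcup_i\big(\Gamma^i\cap H^i\cap\{C^i>\bar D^i+\delta\}\big)\in\Lambda .
\]
We claim that there is $T\in\SL$ with graph in $O$ such that
\begin{equation}\label{eq:T}
2M\,\E[\alpha(O\cap\ro0T)]\le\varepsilon'.
\end{equation}
Let $\sigma$ be the d\'ebut of $O$ and $H:=\{\sigma\in O\}$. Then $\sigma_H\in\SL$, since its graph is $O\setminus\rrbracket\sigma,\infty\llbracket$. The projection of $O\,\cap\,\rrbracket\sigma,\sigma+1/k\rrbracket$ contains $\{\sigma<\infty\}\setminus H$. Take a section $T_k$ of this set with error $1/k$ and let $T:=\sigma_H\wedge T_k$. Outside an event of probability at most $1/k$, the set $O\cap[0,T)$ is contained in $(\sigma,\sigma+1/k]$. So \eqref{eq:T} holds for large $k$.

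Let $Y:=C\wedge\bar D$ on $\ro ST$ and $Y:=C$ on $\ro T\infty$. Then $Y\in\mathcal C$ and $\hat\rho(Y)\le\hat\rho(C)$. On $\ro ST$ we have $Y^i-p^i(Y^i)=C^i\wedge\bar D^i$. This equals $C^i-p^i(C^i)$ on $\Gamma^i\setminus O$, and the two differ by at most $2M$ elsewhere. Since $\alpha^i$ is carried by $\Gamma^i$, \eqref{eq:T} gives
\begin{equation}\label{eq:Y}
(J-\Pi)(Y)\ge s-2\varepsilon',\qquad\text{and hence}\qquad \E[G_S(\check Y)]-\Pi(\check Y)\ge s-2\varepsilon'.
\end{equation}

\emph{Step 4: Large crossings are rare.} On $\{T<\infty\}$ there is an $i$ with $T\in\Gamma^i\cap H^i$ and $\check Y^i_T=C^i_T>\bar D^i_T+\delta$. In particular $D^i_T<M$. By the definition of $H^i$,
\begin{equation}\label{eq:gap}
w_T(\check Y_T\vee\bar D_T)\le w_T(\bar D_T)-\eta\quad\text{on }\{T<\infty\}.
\end{equation}
Choose $F\in\B(T,\bar D_T)$ with $\E[G_T(F)]\ge\E[w_T(\bar D_T)]-\varepsilon'$. Let $Y':=\check Y$ on $\ro ST$ and $Y':=\check Y\wedge F$ on $\ro T\infty$. This process is increasing because $\check Y\le\bar D_T\le F_T$ before $T$. So $Y'\in\mathcal C$ and $Y'\le\check Y$. By \eqref{eq:concat}, \eqref{eq:super}, \eqref{eq:w} and \eqref{eq:gap},
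\[
\E[G_S(Y')-G_S(\check Y)]\ge\E[G_T(F)-G_T(\check Y\vee F)]\ge\eta\,\PP(T<\infty)-\varepsilon'.
\]
Together with \eqref{eq:sandwich} and \eqref{eq:Y}, this yields
\[
s\ge(J-\Pi)(Y')\ge\E[G_S(Y')]-\Pi(\check Y)\ge s-3\varepsilon'+\eta\,\PP(T<\infty).
\]
Therefore $\PP(T<\infty)\le3\varepsilon'/\eta$.

\emph{Step 5: Conclusion.} The process $C\wedge\bar D$ lies below $Y$ and equals $Y$ on $\{T=\infty\}$. So \eqref{eq:Y} gives
\[
J(C\wedge\bar D)\ge s-2\varepsilon'-2M\,\E\big[\alpha([0,\infty))\one_{\{T<\infty\}}\big].
\]
Since $\eta$ and $\alpha$ do not depend on $\varepsilon'$, the right side tends to $s$ as $\varepsilon'\downarrow0$. By \eqref{eq:sandwich}, the postponement of $C\wedge\bar D$ lies below $\bar D$ and has expected payoff at least $J(C\wedge\bar D)$. Now use \eqref{eq:s} and let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Measurability was shown in Lemma~\ref{lem:push}. Let $\mathcal A$ be the family of controls $B\le D$ such that
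\begin{equation}\label{eq:A}
\sup\{V(C): C\text{ a bounded control},\ B\wedge n\le C\le D\}=v(c_0)\quad\text{for all }n\in\N .
\end{equation}
It suffices to check \eqref{eq:A} for large $n$. We have to prove that $D\in\mathcal A$.

By Lemma~\ref{lem:barrier}, the constant $c_0$ belongs to $\mathcal A$. The family is closed under finite suprema, because \eqref{eq:super} gives $V(C\vee F)\ge V(C)+V(F)-v(c_0)$. Next let $B^k\uparrow B$ with $B^k\in\mathcal A$. Choose bounded controls $C^k$ with $B^k\wedge n\le C^k\le D$ and $V(C^k)\to v(c_0)$. Proposition~\ref{pro:usc}~(ii) gives $V(C^k\vee(B\wedge n))\to v(c_0)$, so $B\in\mathcal A$. By Lemma~\ref{lem:great}, $\mathcal A$ has a greatest element $B$.

Suppose that $B$ is not indistinguishable from $D$, and take $T,\zeta,\zeta'$ from Lemma~\ref{lem:push}. Let $B'$ equal $B$ before $T$ and $B\vee\zeta'$ from $T$ on. Fix $n\ge\zeta'$ and $\varepsilon>0$. Choose a bounded control $C$ with $B\wedge n\le C\le D$ and $V(C)\ge v(c_0)-\varepsilon$. By Lemma~\ref{lem:barrier} there is $F\in\B(T,\zeta')$ with $F\le D$ and $\E[G_T(F)]\ge\E[w_T(\zeta')]-\varepsilon$. Let $C'$ equal $C$ before $T$ and $C\vee F$ from $T$ on. Then $B'\wedge n\le C'\le D$. Since $C\wedge F\in\B(T,\zeta)$,
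\[
V(C')-V(C)\ge\E[G_T(F)-G_T(C\wedge F)]\ge\E[w_T(\zeta')-w_T(\zeta)]-\varepsilon=-\varepsilon .
\]
So $B'\in\mathcal A$. This contradicts the choice of $B$, because $\zeta'\not\le B_T$.

(ii) The controls $C^n$ of (i) converge pointwise to $D$ from below. Proposition~\ref{pro:usc}~(i) gives $V(D)\ge v(c_0)>-\infty$. Hence the negative parts of the rewards are integrable too, and $D$ is admissible and optimal.

(iii) The implication (a)$\Rightarrow$(b) follows from \eqref{eq:trunc}. For the others, mark the objects of the perturbed problems by a superscript $k$. Thus $V^k=V-\Psi/k$, where $\Psi(C):=\E\int\theta\sum_i\arctan C^i\,\md R$ is bounded and increasing. Write $D^k:=C^{K^k}$.

Assume (b), with a maximizing sequence $F^n\le\hat C$ and $\hat C$ of limited risk. Fix $k$ and let $C^n\to D^k$ be the maximizing sequence for $V^k$ from (i). By \eqref{eq:super},
\[
V^k(C^n\wedge F^n)+V(C^n\vee F^n)\ge V^k(C^n)+V(F^n)+\tfrac1k\big(\Psi(C^n)-\Psi(C^n\wedge\hat C)\big).
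\]
The left side is at most $v^k(c_0)+v(c_0)$. Letting $n\to\infty$ gives $\Psi(D^k)\le\Psi(D^k\wedge\hat C)$, so $D^k\le\hat C$ $\PP\otimes\md R$-a.e. Hence $\underline C\le\hat C$ a.e., which proves (c). By \eqref{eq:trunc}, this comparison applies to every optimal $\hat C$.

Assume (c). Let $j<k$ and $a\le b$. For $C\in\B(S,a)$ and $F\in\B(S,b)$, we have
\[
G^j_S(C\wedge F)+G^k_S(C\vee F)\ge G^k_S(C)+G^j_S(F)
\]
by \eqref{eq:super}, because $G^j_S-G^k_S$ is decreasing. So $w^j(a)-w^j(b)\ge w^k(a)-w^k(b)\ge0$. By the section theorem and approximation from below, this holds for all $a\le b$ outside one evanescent set. Thus $K^k\subset K^j$, and $D^k\uparrow\underline C$. By (i) there are bounded controls $C^k$ with $D^k\wedge k\le C^k\le D^k$ and $V^k(C^k)\ge v^k(c_0)-1/k$. They converge to $\underline C$ from below, and $V(C^k)\to v(c_0)$ because $\Psi$ is bounded. As in (ii), $\underline C$ is admissible and optimal.
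\end{proof}

\section{Explicit signals and sharpness of the assumptions}\label{sec:ex}

In general $K$ is defined through the value field and has no closed form. For one good it can be located by ordinary stopping problems. Let $d=1$ and let the hypotheses of Theorem~\ref{thm:main} hold. For an $R$-integrable process $g$, put $Z:=X-U^{g\,\md R}$ and $\Delta^g:=\bar Z-Z\ge0$. Equivalently,
\begin{equation}\label{eq:Delta}
\Delta^g_S=\esssup_{S\le T\in\SL}\E\Big[X_T-X_S+\int_{[S,T)}g\,\md R\ \Big|\ \FL_S\Big].
\end{equation}

\begin{Lem}\label{lem:lin}
Let $a<b$.
\begin{enumerate}
\item If $\rho(b)-\rho(c)\le g\,(b-c)$ for all $c\in[a,b]$, then $w(a)-w(b)\le(b-a)\Delta^g$.
\item If $\rho(c)-\rho(a)\ge g\,(c-a)$ for all $c\ge b$, then $w(a)-w(b)\ge(b-a)\Delta^g$.
\end{enumerate}
\end{Lem}

\begin{proof}
By the section theorem it suffices to compare expectations at each $S\in\SL$. Let $\Gamma,\alpha$ belong to $Z$, and write $I_\ell:=\{C\ge\ell\}\cap\ro S\infty$.

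(i) For $C\in\B(S,a)$, the hypothesis and Lemma~\ref{lem:pot} give
\[
\E[G_S(C)-G_S(C\vee b)]\le\int_a^b\E[Z_{I_\ell}-Z_S]\,\md\ell .
\]
Moreover $\E[Z_{I_\ell}]\le\E[\alpha(I_\ell)]\le\E[\bar Z_S]$.

(ii) Let $C\in\B(S,b)$, and let $I$ be the half-line of times $t\ge S$ for which $[S,t]$ meets $\Gamma$. Let $F:=C$ on $I$ and $F:=a$ before. Then
\[
\E[G_S(F)-G_S(C)]\ge\int_a^\infty\E[Z_{I_\ell\cap I}-Z_{I_\ell}]\,\md\ell
=\int_a^\infty\E\big[(\bar Z_{I_\ell}-Z_{I_\ell})-(\bar Z_{I_\ell\cap I}-Z_{I_\ell\cap I})\big]\md\ell,
\]
because $\alpha(I_\ell\setminus I)=0$. Now $Z_I=\bar Z_I$, and each section of $I_\ell\cap I$ is that of $I_\ell$ or of $I$. So the integrand is nonnegative. For $\ell\le b$ it equals $\E[\Delta^g_S]$.
\end{proof}

\subsection{Convex risk}

\begin{Pro}\label{pro:convex}
Let $\rho$ be convex, with left derivative $\rho'$, and put $L_t:=\sup\{b\in\Q:\Delta_t^{\rho'(b)}=0\}$. Then
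\[
K_t=\{x\in\LL:x\ge L_t\},\qquad C^K_t=c_0\vee\sup_{s\in[0,t]}L_s .
\]
\end{Pro}

\begin{proof}
By Lemma~\ref{lem:lin}, $(b-a)\Delta^{\rho'(a)}\le w(a)-w(b)\le(b-a)\Delta^{\rho'(b)}$ for all rational $a<b$. If $x<L_t$, the upper bound gives $w_t(a)=w_t(b)$ for some $a\le x<b$, so $x\notin K_t$. Conversely, if $x\notin K_t$, then $w_t(a)=w_t(b)$ for some rational $b>a>x$. The lower bound then gives $L_t\ge a>x$.
\end{proof}

Under the assumptions of \citet{BB20}, this $L$ is the maximal solution of their representation problem: it is constructed by the same formula in \citet{BB21}. Their integrability condition implies finite value and limited risk, as the first part of the proof of their Theorem~3.9 shows. So Theorem~\ref{thm:main}~(ii) contains the optimality statement of that theorem for the maximal solution. (Their statement also covers non-maximal solutions, which we do not consider.) Proposition~\ref{pro:convex} shows that this formula needs neither strict convexity nor semicontinuity of $X$ from the right. The latter can fail already in their model with a perfect sensor.

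\subsection{Non-convex risk in a compound Poisson setting}

\begin{Pro}\label{pro:sep}
Suppose that $\md R$ is integrable and $\rho_t(c)=\varphi(c)$, where $\varphi$ is locally Lipschitz, bounded below, and $\varphi(c)/c\to\infty$ as $c\to\infty$. Let $L_t:=\sup\{y\in\Q:\Delta^y_t=0\}$. Then
\begin{equation}\label{eq:Ksep}
K_t\cap\R=\{x:\ \varphi(c)-\varphi(x)>L_t\,(c-x)\text{ for all }c>x\},\qquad C^K_t=\sup_{s\in[0,t]}\psi(L_s),
\end{equation}
where $\psi(y)$ is the largest maximizer of $yc-\varphi(c)$ over $c\ge c_0$, $\psi(-\infty):=c_0$ and $\psi(\infty):=\infty$.
\end{Pro}

\begin{proof}
By \eqref{eq:Delta}, $\Delta^y$ has a version that is increasing and Lipschitz in $y$. By Lemma~\ref{lem:lin}~(i), $w$ is locally Lipschitz. Using countable dense sets of triples $(a,b,y)$, we see that Lemma~\ref{lem:lin} holds simultaneously for all $a<b$ and all constants $g=y$ satisfying its hypotheses.

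Suppose the condition in \eqref{eq:Ksep} fails at $x$. Then $\varphi(c)-yc\le\varphi(x)-yx$ for some $c>x$ and some real $y\le L_t$. The largest minimizer $b$ of $z\mapsto\varphi(z)-yz$ on $[x,c]$ exceeds $x$, and part~(i) of the lemma gives $w_t(x)=w_t(b)$. Now suppose the condition holds, and let $b>x$. The infimum $y$ of $(\varphi(c)-\varphi(x))/(c-x)$ over $c\ge b$ is attained, so $y>L_t$. Part~(ii) gives $w_t(x)>w_t(b)$. This proves the first formula.

It follows that $\psi(L_s)$ is the least point of $K_s$ above $c_0$. It remains to show that $x:=\sup_{s\le t}\psi(L_s)$ lies in $K_t$. Let $y:=\sup_{s\le t}L_s$. If $y=L_t$, then $x=\psi(L_t)$ because $\psi$ is increasing. If $y>L_t$, then either $x=\infty$, or $y$ is finite and $x$ maximizes $yc-\varphi(c)$ over $c\ge c_0$. In all cases $x\in K_t$.
\end{proof}

Formula \eqref{eq:Ksep} has the same form as the rule that \citet{Dix95} found for increasing returns under geometric Brownian shocks: the control skips the non-convex parts of $\varphi$.

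\begin{Ex}
Take the model of \citet{BB20}, Section~4. There $X$ is the projection of $\mathrm e^{-rt}\tilde P_t$ for a compound Poisson process $\tilde P$ with square-integrable jumps, and the jump times of $\tilde P$ drive the discounted clock $R$. The Meyer-$\sigma$-field comes from a sensor that misses a jump with positive probability. For the risk $c^2/2$, their Lemma~4.1 shows that the value is finite and that $c_0\vee\sup L$ has finite risk. Their Theorems~4.2 and~4.4 give $L$ explicitly.

Now let $\varphi(c)=c^2/2+h(c)$ with any bounded, locally Lipschitz $h$. The value remains finite. Comparing the objective at $\psi(y)$ and at $c_0\vee y$ gives $|\psi(y)-c_0\vee y|\le2\|h\|_\infty^{1/2}$. So $\sup_{s\le t}\psi(L_s)$ has limited risk, and it is optimal by Theorem~\ref{thm:main}.
\end{Ex}

\subsection{Sharpness}

If the shape of the risk varies in time, neither a running supremum nor convexification solves the problem.

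\begin{Ex}\label{ex:two}
Let $X=-\one_{(1,\infty)}$, $\md R=\delta_0+\delta_1$, $\rho_0(c)=\min\{2+|c|,3|c-2|\}$ and $\rho_1(c)=\frac52|c-1|$. Then
\[
w_0(c)=-\min_{x\ge c}\big\{\rho_0(x)+\tfrac52(x-1)^+\big\},\qquad K_0=[0,\tfrac12)\cup[2,\infty].
\]
The optimal pair $(C_0,C_1)$ is $(0,1)$ for $c_0=0$ and $(2,2)$ for $c_0=3/4$. No $L_0$ gives $C_0=c_0\vee L_0$ in both cases. Replacing $\rho_0$ by its convex envelope leads from $c_0=0$ to $(1,1)$, whose true risk is $3$ instead of the optimal $2$.
\end{Ex}

Submodularity cannot be omitted either. For $d=2$, $X=0$, $\md R=\delta_0$, $\rho(c)=|c^1+c^2-1|$ and $c_0=0$, the moves to $e_1$ and to $e_2$ are both costless. So $C^K_0\ge(1,1)$, and Theorem~\ref{thm:main}~(i) fails.

Finally, every violation of the inequalities in Definition~\ref{def:reg} either makes the value infinite or destroys the implication (b)$\Rightarrow$(a) of Theorem~\ref{thm:main}~(iii).

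\begin{Pro}\label{pro:sharp}
Let $d=1$ and $c_0=0$. Let $X$ be $\Lambda$-measurable and of class $(D^\Lambda)$, with $X_\infty=0$.
\begin{enumerate}
\item If $\PP(\ls X_\infty>0)>0$, then $v(0)=\infty$ for every risk satisfying Assumption~\ref{ass:risk}.
\item If $\ls X_\infty\le0$ but $X$ is not a regular reward, there are a clock and a convex risk satisfying Assumption~\ref{ass:risk} for which $v(0)$ is finite, is approached by $\{0,1\}$-valued controls, and is not attained.
\end{enumerate}
\end{Pro}

\begin{proof}
(i) The section theorem gives $\varepsilon>0$ and $T_k\ge k$ in $\SL$ with $\E[X_{T_k}]\ge\varepsilon$. Then $\liminf_kV(n\one_{\ro{T_k}\infty})\ge V(0)+n\varepsilon$ for every $n$.

(ii) We first show the following. If $Y$ is $\Lambda$-measurable and of class $(D^\Lambda)$, and $S>0$ is predictable with $\ls Y_S\le0$, then $Y\le U^\mu$ on $\ro0S$ for an integrable measure $\mu\ge0$ on $[0,S)$. Announce $S$ by finite predictable times $S_k$ with $S_0=0$. By \eqref{eq:dom}, $Y^+\one_{\ro{S_k}S}\le\lp{\Theta_k}$, where $\E[\Theta_k]\to0$ by uniform integrability. After passing to a subsequence that keeps $S_0$, we may take $\mu:=\sum_k\Theta_k\delta_{S_{k+1}}$.

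By the predictable section theorem there is a predictable $S>0$ with $\PP(S<\infty)>0$ and $\ls X_S>\pp X_S$ on $\{S<\infty\}$. Put $\beta:=\ls X_S\one_{\{S<\infty\}}\in L^1(\F_{S-})$ and $N:=\lp\beta$, so that $N_{S-}=\beta$. The first step gives a measure $\mu$ on $[0,S)$ with $X\le N+U^\mu$ on $\ro0S$. Applied at time $\infty$, it also gives $\mu'$ with $X\le U^{\mu'}$. Let $\nu:=\mu+\mathrm e^{-t}\one_{[0,S)}(t)\,\md t$ and $|X|\le\lp\Theta$. With $\delta_\infty:=0$ and $\md R:=\nu+\delta_S+\mu'$, define the risk by
\[
\rho(c)\,\md R:=c^+\,\nu+2\Theta(1-c)^+\,\delta_S+(c-1)^+\,\mu'.
\]
Levels above $1$ contribute at most $0$ to $V$. So $V(C)\le\int_0^1f(\{C\ge\ell\})\,\md\ell$, with equality if $C\le1$, where
\[
f(I):=\E\big[X_I-\nu(I)-2\Theta\one_{\{S<\infty,\ S\notin I\}}\big].
\]

Let $I$ be a half-line and $H:=\{\inf I<S\}\in\F_{S-}$. By Lemma~\ref{lem:pot}, $H$ contributes at most $\E[\beta\one_H]$ to $f(I)$, and strictly less if $\PP(H)>0$. On $H^c$, either $I=[S,\infty)$ or the penalty $2\Theta$ applies. So $H^c$ contributes at most $\E[X_S\one_{H^c}]=\E[\pp X_S\one_{H^c}]$, where $\pp X_\infty:=0$. This is at most $\E[\beta\one_{H^c}]$, and strictly less if $\PP(H)=0$. Thus $f(I)<\E[\beta]$ for every $I$, and $V(C)<\E[\beta]$ for every admissible $C$.

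On the other hand, let $S_k$ announce $S$ as above. The projection of $\ro{S_k}S\,\cap\,\{X>N-1/k\}$ contains $\{S<\infty\}$. Let $T_k$ be a section of this set with error $1/k$. Then
\[
f(\ro{T_k\wedge S}\infty)\ge\E[\beta\one_{\{T_k<\infty\}}]+\E[X_S\one_{\{T_k=\infty\}}]-\tfrac1k-\E[\nu([S_k,S))]\longrightarrow\E[\beta].\qedhere
\]
\end{proof}

\appendix
\section{Properties of l\`adl\`ag integrators}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
We may assume $\Theta\ge0$ and $\mu\ge0$. Then $\lp\Theta$ and $U^\mu$ are their own Snell envelopes, so they are l\`adl\`ag.

For a half-line $I$ let $T:=\inf I$ and $H:=\{T\in I\}$. The graph of $T_H$ is $I\setminus\rrbracket T,\infty\llbracket$. Hence $T_H$ and $T_k:=T_H\wedge(T+1/k)$ belong to $\SL$. We have $\ro{T_k}\infty\ \uparrow I$, and $Y_{T_k}\one_{\{T<\infty\}}\to Y_I$ for every process $Y$ with right limits. This gives the two identities, and it shows that the variables $(\lp\Theta)_I$ are uniformly integrable. By \eqref{eq:dom}, so are the $Z_I$.

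Theorem~\ref{thm:tools}~(iii) gives $U^\mu_-\ge\pp{U^\mu}$. Announcing a predictable time $S>0$ by predictable times, we find $\E[U^\mu_{S-}]=\E[\mu([S,\infty))]=\E[U^\mu_S]$. So $U^\mu_-=\pp{U^\mu}$ and $U^\mu_{\infty-}=0$. The last claim follows.
\end{proof}

For the next two proofs, note that a regular reward $Z$ satisfies almost surely
\begin{equation}\label{eq:count}
Z^\ast_t\le\ls Z_t\le Z_t\quad\text{for all but countably many }t.
\end{equation}
Indeed, if $Z^\ast_t>q>\ls Z_t$ with $q$ rational, then $t$ is a point of the closure of $\{Z>q\}$ that is isolated from the left. There are only countably many such points. The second inequality holds because an optional process differs from its predictable projection only on countably many graphs (\citealp{DM82}, Chapter~VI).

\begin{proof}[Proof of Lemma~\ref{lem:post}]
The first assertion is the familiar flat-off property of the Snell envelope; for a related statement over Meyer-$\sigma$-fields see \citet{EOO26}. Take $\Theta$ from \eqref{eq:dom} and apply Theorem~\ref{thm:tools}~(iii) to $Z+\lp\Theta$, with terminal value $\Theta$. Its Snell envelope is $\bar Z+\lp\Theta$. Call the two increasing processes $A'$ and $B'$. The measure $\md B'$ is carried by $\Gamma$.

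For $\md A'$-a.e.\ $t<\infty$ we have $A'_r<A'_t$ for all rational $r<t$. The last assertion of Theorem~\ref{thm:tools}~(iii), with $S=r\uparrow t$ and rational $\lambda\uparrow1$, then gives $\ls Z_t=\bar Z_{t-}$. At a jump of $A'$ we would get $\Delta A'_t=\ls Z_t-\pp{\bar Z}_t\le0$. So $A'$ is continuous on $[0,\infty)$. Since $\bar Z$ is l\`adl\`ag, \eqref{eq:count} shows that
\begin{equation}\label{eq:count2}
\{\ls Z=\bar Z_-\}\setminus\Gamma\quad\text{has almost surely countable sections.}
\end{equation}
Hence $\md A'$ is carried by $\Gamma$. There is no jump at infinity, since $0\le\E[\bar Z_t]\le\sup_{T\ge t}\E[Z_T^+]\to0$ as $t\to\infty$. As $\bar Z_\infty=0$, we obtain $\bar Z=U^\alpha$ with $\alpha:=\md A'+\md B'$.

The process $\sup_{s<t}A_s\one_\Gamma(s)$ is adapted and left-continuous, so $\check A$ is $\Lambda$-measurable. Clearly $\check A\le A$, with equality on $\Gamma$. By Lemma~\ref{lem:pot},
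\[
\E\int Z\sd A\le\E\int\bar Z\sd A=\E\int A\,\md\alpha=\E\int\check A\,\md\alpha=\E\int\bar Z\sd\check A .
\]
It remains to show, for almost every path, that $Z_I=\bar Z_I$ for $I=\{\check A\ge\ell\}$ and all but countably many $\ell>0$. Let $T:=\inf I<\infty$. If $T\notin I$, then $\Gamma$ accumulates at $T$ from the right, so $Z^\ast_T=\bar Z_{T+}$. If $T\in I$ and $\check A_{T-}<\check A_T$, then $T\in\Gamma$. In the remaining case, $\ell=\check A_{T-}=\check A_T$ and $\Gamma$ accumulates at $T$ from the left. Then $\ls Z_T=\bar Z_{T-}$, and \eqref{eq:count2} gives $T\in\Gamma$ except for countably many levels.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Fix a path satisfying \eqref{eq:count}. Discard the countably many levels that $A$ takes on an interval or at an exceptional time of \eqref{eq:count}. For any other level $\ell$, let $I:=\{A\ge\ell\}$ and $I^k:=\{A^k\ge\ell\}\subset I$. If $I$ is empty, so is $I^k$. Otherwise $A_t>\ell$ for all $t>T:=\inf I$, and hence $\inf I^k\to T$.

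If $A_T<\ell$, then $I^k\subset(T,\infty)$ and $\limsup_kZ_{I^k}\le Z^\ast_T=Z_I$. If $A_T>\ell$, then $I^k=I$ for large $k$. If $A_T=\ell$, then $\limsup_kZ_{I^k}\le Z_T\vee Z^\ast_T=Z_I$. By Fubini's theorem, for almost every $\ell$ we have $\limsup_kZ_{I^k}\le Z_I$ almost surely. Fatou's lemma applies by the uniform integrability in Lemma~\ref{lem:pot}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:great}]
Essential suprema are attained along countable subfamilies. So some member $B$ realizes the essential supremum of the family at every rational time. Each member $B'$ then satisfies $B'_t\le B_{t+}$ for all $t$, almost surely. The times with $B_t\ne B_{t+}$ are among the countably many random times $\inf\{t:B^i_t>q\}$, $q\in\Q$, $i\le d$. A member above $B$ that also realizes the essential supremum at each of these times is a greatest element.
\end{proof}

\end{document}
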